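# Early Stopping versus Tikhonov Regularization for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare gradient descent for least squares in a reproducing kernel Hilbert space with Tikhonov regularization, under random design. We assume only that the kernel is bounded by $\kappa^2$, that the output has a finite second moment, and that the step sizes are at most $m/((m+1)\kappa^2)$, where $m$ is the sample size. If the step sizes add up to $1/\lambda$ and $\lambda\ge\kappa^2/m$, then the expected squared distance from the iterate to the regression function is at most an absolute constant times that of the Tikhonov estimator with parameter $\lambda$. The worst-case factor tends to $1.685\ldots$ as $\lambda\to0$ and $m\lambda\to\infty$. The threshold $\kappa^2/m$ has the right order. Below it the factor can be of order $\min\{\kappa^2/(m\lambda),\sqrt m\}$, whatever admissible step sizes and stopping rule are used. There is also a single distribution on which, along a sequence of sample sizes, Tikhonov regularization converges polynomially and gradient descent converges arbitrarily slowly. Above the threshold we approximate the gap between the sample iteration and the population iteration by an explicit sum of independent terms, and we deduce a comparison with averaged online learning.

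*Key words and phrases:* Early stopping, Tikhonov regularization, Random design, Leave-one-out identity, Reproducing kernel Hilbert space.

## 1. Introduction

In this paper we ask whether anything is lost, on a given learning problem, when a penalty is replaced by early stopping.

Yao, Rosasco, and Caponnetto (2007) analyzed gradient descent in a reproducing kernel Hilbert space (RKHS) through two paths: the *sample iteration*, which is computed from data, and the *population iteration*, which uses the unknown distribution. They argued that early stopping is preferable to Tikhonov regularization because it does not saturate. They also identified the main obstacle to a sharp analysis. Under random design, the two paths are driven by operators that do not commute.

Later work established optimal rates over classes of distributions defined by source and capacity conditions. Such results compare worst cases, so they do not say which method is better for a particular distribution. Comparisons on individual problems are known in three situations:

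- the error is measured on a fixed design (Ali, Kolter, and Tibshirani, 2019);
- the error is averaged over an isotropic prior (same reference);
- the whitened features have independent sub-Gaussian coordinates (Wu, Bartlett, Kakade, Lee, and Yu, 2026).

The last hypothesis excludes the usual kernel examples. For a translation invariant kernel on the circle, for instance, the coordinates are sines and cosines of one random angle.

We prove such a comparison for every bounded kernel and every distribution with square integrable output. No source condition, eigenvalue decay, or noise model is needed. The result is governed by one number,
$$\nu=\frac{\kappa^2}{m\lambda},$$
where $1/\lambda$ is the sum of the step sizes. When $\nu$ is bounded, the risk of gradient descent is within a constant factor of the Tikhonov risk. When $\nu$ and $m$ are large, it can be much worse, even if the step sizes and the stopping time are chosen with knowledge of the distribution.

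The proof of the basic inequality never compares the two operators. We add the test point to the sample and write both risks as values of one seminorm on matrices. This seminorm behaves well under the functional calculus of the enlarged Gram matrix, which reduces the comparison to scalar inequalities. The same device describes the gap between the two paths.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 contains the decompositions on which the proofs rest. Section 5 proves the upper bounds, and Section 6 constructs the problems on which early stopping fails. Section 7 lists open problems.

## 2. Main Results

### 2.1. *Definitions and Notations*

Let $X\subseteq\mathbb R^d$ be closed, let $K$ be a Mercer kernel on $X$ with RKHS $\mathscr H_K$, and put $K_x=K(x,\cdot)$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$.

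**Standing Assumption.** $\sup_xK(x,x)\le\kappa^2<\infty$ and $\int y^2\,d\rho<\infty$.

Write $f_\rho(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $y$, and $\|\cdot\|_\rho$ for the norm of $\mathscr L^2_{\rho_X}$. The integral operator $Lf=\int f(x)K_x\,d\rho_X$ acts on both $\mathscr L^2_{\rho_X}$ and $\mathscr H_K$. On the latter, $\langle f,Lf\rangle_K=\|f\|_\rho^2$. Put
$$\mathcal N(\lambda)=\operatorname{tr}\,L(L+\lambda)^{-1},\qquad \mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_x\,\langle K_x,(L+\lambda)^{-1}K_x\rangle_K .$$
Both are at most $\kappa^2/\lambda$.

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be an independent sample from $\rho$. The *risk* of an estimator $f^{\mathbf z}$ is
$$\mathcal R(f^{\mathbf z})=\mathbb E\,\|f^{\mathbf z}-f_\rho\|_\rho^2 .$$
The letter $C$ denotes absolute constants, which may change from line to line.

### 2.2. *The Algorithms*

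The sample iteration and the population iteration start at zero and are given by
$$f^{\mathbf z}_{k+1}=f^{\mathbf z}_k+\frac{\gamma_k}{m}\sum_{i=1}^m\big(y_i-f^{\mathbf z}_k(x_i)\big)K_{x_i},\qquad f_{k+1}=f_k+\gamma_kL(f_\rho-f_k).$$
We call the step sizes *admissible* if $0<\gamma_k\kappa^2\le m/(m+1)$ for all $k$. Up to the factor $m/(m+1)$, this includes the polynomial schedules of Yao et al. (2007).

The Tikhonov estimator and its population version are
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad f_\lambda=(L+\lambda)^{-1}Lf_\rho .$$
Unless stated otherwise, the step sizes are deterministic and admissible, $t\ge1$ is fixed, and
$$\tau=\sum_{k=0}^{t-1}\gamma_k,\qquad \lambda=\frac1\tau,\qquad \nu=\frac{\kappa^2}{m\lambda}.$$
We also put
$$c_0=\max_{s>0}\frac{(1-e^{-s})(1+s)}{s}=1.298\ldots,\qquad c=\min\Big\{2,\;c_0+\lambda\max_{k<t}\gamma_k\Big\}.$$

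### 2.3. *Early Stopping and Risk Comparisons*

**Main Theorem.** *Let $K$ and $\rho$ satisfy the Standing Assumption, let $m\ge1$, and let $\gamma_0,\dots,\gamma_{t-1}$ be admissible step sizes with sum $1/\lambda$.*

(1) *We have*
$$\mathcal R(f_t^{\mathbf z})\le(c+20\nu)^2\,\mathcal R(f_{\mathbf z,\lambda}).$$

(2) *If $\lambda'\ge\lambda$ and $m\ge300\,\mathcal N_\infty(\lambda')\log(2+\kappa^2/\lambda)$, then*
$$\mathcal R(f_t^{\mathbf z})\le C\,\frac{\lambda'}{\lambda}\,\mathcal R(f_{\mathbf z,\lambda}).$$
*In particular, $\mathcal R(f_t^{\mathbf z})\le C\big(1+\nu\log(2+\kappa^2/\lambda)\big)\mathcal R(f_{\mathbf z,\lambda})$ always holds.*

**Remark 2.1.** For fixed $\kappa$, the factor in (1) tends to $c_0^2=1.685\ldots$ as $\lambda\to0$ and $m\lambda\to\infty$. This limit cannot be improved. Let $s_0<2$ be the maximizer defining $c_0$, and suppose $\lambda\le\kappa^2/2$. Take $K\equiv s_0\lambda$, $f_\rho=0$ and $\sigma=1$. Both estimators are then multiples of the mean of the $y_i$, and the ratio of their risks is at least $c_0^2$.

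**Remark 2.2.** On regular problems, part (2) gives a constant factor far below $\lambda=1/m$. Let $\mathscr H_K$ be the Sobolev space of order $s>d/2$ on the $d$-torus, and let $\rho_X$ have a density bounded below. Then $\mathcal N_\infty(\lambda)=O(\lambda^{-d/2s})$, so we may take $\lambda'=\lambda$ down to $\lambda$ of order $(\log m/m)^{2s/d}$.

Without such regularity, the comparison fails below the threshold.

**Theorem 2.3 (Failure of Early Stopping).** *Let $e(\mathbf z)$ be the infimum of $\|f_t^{\mathbf z}-f_\rho\|_\rho^2$ over all $t\ge0$ and all step sizes in $(0,1/\kappa^2]$.*

(1) *Let $m,\lambda,\kappa$ satisfy $\min\{\nu,\sqrt m\}\ge10^5$. There are a finite set $X$, a kernel bounded by $\kappa^2$, and a distribution with $|y|\le2$, $\sigma\equiv1$ and $f_\rho\in\mathscr H_K$, such that*
$$\mathcal R(f_{\mathbf z,\lambda})\le\frac{C}{\min\{\nu,\sqrt m\}},\qquad \mathbf{Prob}\Big\{e(\mathbf z)\ge\frac1{2500}\Big\}\ge\frac12 .$$

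(2) *Let $\delta_m\to0$. There are a kernel on $\mathbb N$ bounded by $\kappa^2=2$ and a single distribution with $|y|\le2$ and $\sigma\equiv1$ such that, for infinitely many $m$,*
$$\mathcal R(f_{\mathbf z,m^{-3/2}})\le Cm^{-1/2},\qquad \mathbf{Prob}\{e(\mathbf z)\ge\delta_m\}\ge\tfrac12 .$$

**Remark 2.4.** Fix $\kappa$ and a sequence $\lambda_m$. The two theorems show that gradient descent matches the risk of $f_{\mathbf z,\lambda_m}$ up to a constant, uniformly over kernels, distributions and $m$, *if and only if* $\inf_m m\lambda_m>0$. For $10^5\le\nu\le\sqrt m$, the worst-case ratio lies between $\nu/C$ and $C\nu\log m$.

When $f_\rho\in\mathscr H_K$ and the noise variance is constant, all values of $\lambda$ can be covered at the price of a parametric term.

**Corollary 2.5.** *Suppose $f_\rho\in\mathscr H_K$ and $\sigma^2(x)$ is constant. For any $\lambda>0$, admissible step sizes with sum $\min\{1/\lambda,\,m/\kappa^2\}$ give*
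$$\mathcal R(f_t^{\mathbf z})\le484\Big(\mathcal R(f_{\mathbf z,\lambda})+\frac{\kappa^2\|f_\rho\|_K^2}{m}\Big).$$

### 2.4. *The Gap between the Two Paths*

Let $g_t(\mu)=\big(1-\prod_{k<t}(1-\gamma_k\mu)\big)/\mu$, and define
$$\ell_t^{\mathbf z}=f_t+\frac1m\sum_{j=1}^m\big(y_j-f_\rho(x_j)\big)\,g_t(L)K_{x_j},$$
$$V_t=\frac1m\int\sigma^2(x)\,\|g_t(L)K_x\|_\rho^2\,d\rho_X,\qquad B_\lambda=\|f_\lambda-f_\rho\|_\rho^2 .$$
The summands in $\ell_t^{\mathbf z}$ are independent and centered. Hence $\mathbb E\|\ell_t^{\mathbf z}-f_t\|_\rho^2=V_t$ and $\mathcal R(\ell_t^{\mathbf z})=\|f_t-f_\rho\|_\rho^2+V_t$.

**Theorem 2.6 (Sample Error).** *Under the hypotheses of the Main Theorem, if $\nu\le1$, then*
$$\mathbb E\,\|f_t^{\mathbf z}-\ell_t^{\mathbf z}\|_\rho^2\le C\nu\,(B_\lambda+V_t).$$

**Remark 2.7.** Fix $K$ and $\rho$ with $f_\rho\in\mathscr H_K$ and $\int\sigma^2(x)\|K_x\|_\rho^2\,d\rho_X>0$. Let $\lambda\to0$ and $m\lambda\to\infty$. Dominated convergence gives $B_\lambda=o(\lambda)$, so $\nu B_\lambda=o(1/m)$. On the other hand, $mV_t$ stays bounded below, by Lemma 4.1(2). Therefore
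$$\mathbb E\|f_t^{\mathbf z}-f_t\|_\rho^2\sim V_t,\qquad \mathcal R(f_t^{\mathbf z})\sim\|f_t-f_\rho\|_\rho^2+V_t .$$
These equivalences need no assumption on the eigenvalues or eigenfunctions of $L$.

**Corollary 2.8.** *Suppose that $\sigma$ is bounded, $f_\rho=L^rh$ with $h\in\mathscr L^2_{\rho_X}$ and $r>0$, and $\mathcal N(\lambda)=O(\lambda^{-\alpha})$ with $0<\alpha\le1$ and $2r+\alpha\ge1$. If $\frac12m^{1/(2r+\alpha)}\le\kappa^2\tau\le m^{1/(2r+\alpha)}$, then*
$$\mathcal R(f_t^{\mathbf z})=O\big(m^{-2r/(2r+\alpha)}\big).$$

The last result concerns the online algorithm
$$\hat f_0=0,\qquad \hat f_k=\hat f_{k-1}+\gamma\big(y_k-\hat f_{k-1}(x_k)\big)K_{x_k},\qquad \bar f=\frac1m\sum_{k=1}^m\hat f_k .$$

**Corollary 2.9.** *Let $0<\gamma\le1/(2\kappa^2)$. Under the Standing Assumption, $m$ steps of the sample iteration with step size $\gamma$ satisfy $\mathcal R(f_m^{\mathbf z})\le C\,\mathcal R(\bar f)$.*

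## 3. Discussions on Related Work

### 3.1. *Comparisons on Individual Problems*

The constant $c_0^2$ is due to Ali, Kolter, and Tibshirani (2019). They obtained it for gradient flow on a fixed design, and for prediction at a new point under an isotropic prior. Their Remark 8 leaves prediction for a general target open. For the risk averaged over the design, the Main Theorem shows that their constant is asymptotically correct for every bounded design when $\lambda\to0$ and $m\lambda\to\infty$. Theorem 2.3 shows that no constant works for all $\lambda$.

The closest work is Wu et al. (2026). They prove that gradient descent is within a constant factor of ridge regression under the following hypotheses:

- a well-specified linear model with independent sub-Gaussian whitened coordinates;
- a symmetry condition;
- noise variance bounded above and below, and a bounded signal-to-noise ratio.

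They leave more general distributions to future work. Their theorem allows unbounded features and all $\lambda\ge0$, so ours does not contain it. For bounded features and $\lambda\ge\kappa^2/m$, the Main Theorem removes all of these hypotheses. The example in Theorem 2.3(1) is well specified, with unit noise and bounded signal. Thus some hypothesis on the design is necessary for a result covering all $\lambda$.

Kim, Fu, Bartlett, Lee, and Wu (2026) sharpen the bounds of Wu et al. and compare other monotone spectral filters in linear regression. Raskutti, Wainwright, and Yu (2014) had earlier related early stopping to kernel ridge regression through upper bounds of the same form.

### 3.2. *Perspectives on Rates and Learning Curves*

The case $\alpha=1$ of Corollary 2.8 gives, in expectation, the kernel-independent rate that Yao et al. (2007) asked for. We do not claim these exponents as new. For $2r+\alpha>1$ they are known in probability, under stronger moment conditions; see Bauer, Pereverzev, and Rosasco (2007) and Lin, Rudi, Rosasco, and Cevher (2020). We include the corollary to show that Theorem 2.6 does not saturate, although its remainder involves the Tikhonov bias.

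Precise learning curves for spectral algorithms were derived by Li, Gan, Shi, and Lin (2024) under power-law decay and a regularity condition on the eigenfunctions. Cheng (2026) gives multiplicative risk approximations for spectral filters with Hilbert space features. Linear expansions like $\ell_t^{\mathbf z}$ are known for smoothing splines as functional Bahadur representations (Shang and Cheng, 2013). The point of Theorem 2.6 is that it holds for every distribution with an absolute constant.

### 3.3. *Perspectives on Leave-One-Out Analysis*

The leave-one-out formula for Tikhonov regularization is classical (Wahba, 1990). Zhang (2003) and Mourtada and Rosasco (2022) used exchangeability to bound the expected risk of that method, and factors such as $1+\nu$ appear in their bounds. Exact leave-one-out recursions for gradient descent appear in Patil, Wu, and Tibshirani (2024). We build on these ideas. The additional ingredients here are the seminorm calculus of Lemma 4.2 and the summation by parts in Proposition 4.3.

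### 3.4. *Perspectives on Online Learning*

Wu et al. (2026) show that the *last* iterate of online gradient descent with decaying step sizes can be polynomially better than every batch iterate. By Corollary 2.9, this cannot happen for the uniform average with a constant step size at most $1/(2\kappa^2)$, an algorithm studied by Dieuleveut and Bach (2016).

## 4. Some Decompositions

### 4.1. *Residue Polynomials and Their Tail Averages*

Let $I=[0,(1+1/m)\kappa^2]$, so that $0\le\gamma_k\mu\le1$ for $\mu\in I$. Define
$$r_k(\mu)=\prod_{l<k}(1-\gamma_l\mu),\qquad \pi_k(\mu)=\prod_{l=k}^{t-1}(1-\gamma_l\mu),\qquad g_k(\mu)=\sum_{l<k}\gamma_lr_l(\mu)=\frac{1-r_k(\mu)}{\mu}.$$
Then $\pi_{k+1}-\pi_k=\gamma_k\mu\pi_{k+1}$ and $g_t=\sum_{k<t}\gamma_k\pi_{k+1}$. For $k<t$ put
$$s_k=\sum_{l=k}^{t-1}\gamma_l,\qquad p_k=\frac1{s_k}\sum_{l=k}^{t-1}\gamma_lr_l ,$$
and let $s_t=0$, $p_t=r_t$. The Tikhonov residue is $\psi(\mu)=1/(1+\tau\mu)$, and $\tau\psi(\mu)=1/(\mu+\lambda)$.

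**Lemma 4.1.** *The following hold on $I$.*

(1) *For $k<t$, $(s_k\mu)^a\pi_{k+1}(\mu)$ is at most $1$ if $0\le a\le1$, and at most $2$ if $a=3/2$. Moreover, $\sum_{k<t}\gamma_ks_k^{-1/2}\le2\sqrt\tau$.*

(2) $0\le r_t\le\psi$ *and* $\tau\psi\le g_t\le c\,\tau\psi$.

(3) *For $0\le k\le t$, we have $r_t\le p_k\le2\psi$ and $0\le-p_k'\le9|\psi'|$.*

(4) $|r_t(\mu)-r_t(\mu')|\le c\,(1+\tau\mu')\,|\psi(\mu)-\psi(\mu')|$.

**Proof.** (1) Put $s=s_{k+1}\mu$. Then $s_k\mu\le1+s$ and $\pi_{k+1}\le e^{-s}$, so it suffices to bound $(1+s)^ae^{-s}$. The last claim follows from $\gamma_k/\sqrt{s_k}\le2(\sqrt{s_k}-\sqrt{s_{k+1}})$.

(2) Put $s=\tau\mu$. Then $r_t\le e^{-s}\le\psi$, and so $g_t\ge(1-\psi)/\mu=\tau\psi$. Also $g_t/(\tau\psi)=g_t/\tau+\mu g_t\le2$.

Let $\bar\gamma=\max_k\gamma_k$. Since $1-v\ge e^{-v}(1-v^2)$ on $[0,1]$, we have $r_t\ge e^{-s}(1-\bar\gamma\lambda s^2)$. Hence
$$\frac{g_t}{\tau\psi}=\frac{(1-r_t)(1+s)}{s}\le c_0+\bar\gamma\lambda\,s(1+s)e^{-s}\le c_0+\bar\gamma\lambda .$$

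(3) Since $r_l$ is nonincreasing in $l$, we have $r_t\le p_k\le p_0=g_t/\tau\le2\psi$. Each $r_l$, and so each $p_k$, is nonnegative, nonincreasing and convex on $I$. Thus $|p_k'|\le|p_k'(0)|\le\tau$ and, with $s=\tau\mu$,
$$|p_k'(\mu)|\le\frac{2p_k(\mu/2)}{\mu}\le\frac{8\tau}{s(2+s)} .$$
As $(1+s)^2=1+s(2+s)$, we get $(1+s)^2|p_k'|\le9\tau$. This is the claim.

(4) By convexity and monotonicity, the chord of $r_t$ between $\mu$ and $\mu'$ is no steeper than the chord between $\mu$ and $0$. Therefore
$$|r_t(\mu)-r_t(\mu')|\le g_t(\mu)|\mu-\mu'|\le c\,\tau\psi(\mu)|\mu-\mu'| .$$
Now use $|\psi(\mu)-\psi(\mu')|=\tau\psi(\mu)\psi(\mu')|\mu-\mu'|$. ∎

### 4.2. *The Risk as a Seminorm*

Add an independent pair $(x_0,y_0)$ to the sample and put $n=m+1$. Indices now run from $0$ to $m$. Write
$$u_i=f_\rho(x_i),\qquad \sigma_i=\sigma(x_i),\qquad \varepsilon_i=y_i-u_i,$$
$$G=\Big(\frac{K(x_i,x_j)}m\Big)_{i,j},\qquad \bar T=\frac1m\sum_jK_{x_j}\otimes K_{x_j},\qquad T_i=\frac1m\sum_{j\ne i}K_{x_j}\otimes K_{x_j}.$$
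The spectra of $G$, $\bar T$ and $T_i$ lie in $I$. Put $R=\psi(G)$. By Jensen's inequality,
$$\frac1{1+\nu}\le\psi(G_{ii})\le R_{ii}\le1. \tag{1}$$

Let $|\cdot|$ be the Euclidean norm. Define a seminorm on $n\times n$ matrices by
$$[A]^2=|Au|^2+\sum_j\sigma_j^2\sum_{i\ne j}A_{ij}^2 .$$
For a diagonal matrix $D$ we have $[DA]\le\|D\|\,[A]$.

Let $f^{\mathbf z}$ be either of our two estimators, and let $f^{(i)}$ be that estimator computed from all pairs except the $i$th. It is linear in the outputs, so
$$y_i-f^{(i)}(x_i)=(Ay)_i$$
for a matrix $A$ that has unit diagonal and depends only on the inputs. Consequently
$$f_\rho(x_i)-f^{(i)}(x_i)=(Au)_i+\sum_{j\ne i}A_{ij}\varepsilon_j. \tag{2}$$
Given the inputs, the $\varepsilon_j$ are independent and centered. For each $i$, the left side of (2) has second moment $\mathcal R(f^{\mathbf z})$. Summing over $i$ gives
$$n\,\mathcal R(f^{\mathbf z})=\mathbb E\,[A]^2. \tag{3}$$
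We write $A^{\rm gd}$ and $A^{\rm tik}$ for the matrices of $f_t^{\mathbf z}$ and $f_{\mathbf z,\lambda}$.

Let $P_j$ be the spectral measure of $G$ at the coordinate vector $e_j$. For every real function $p$,
$$\sum_{i\ne j}p(G)_{ij}^2=\big(p(G)^2\big)_{jj}-\big(p(G)_{jj}\big)^2=\operatorname{Var}_{P_j}(p). \tag{4}$$

**Lemma 4.2.** $[p_k(G)]\le9[R]$ *for $0\le k\le t$, and* $[r_t(G)]\le c(1+\nu)[R]$.

**Proof.** Lemma 4.1(3) gives $|p_k(G)u|\le2|Ru|$. Since $\psi$ is monotone, it also gives $|p_k(\mu)-p_k(\mu')|\le9|\psi(\mu)-\psi(\mu')|$. A variance is half the mean squared difference of two independent copies, so $\operatorname{Var}_{P_j}(p_k)\le81\operatorname{Var}_{P_j}(\psi)$. The first claim follows from (4).

For the second, note that $|r_t(G)u|\le|Ru|$. Choose $\mu_j\in I$ with $\psi(\mu_j)=\int\psi\,dP_j=R_{jj}$. By (1), $1+\tau\mu_j\le1+\nu$. Lemma 4.1(4) then gives
$$\operatorname{Var}_{P_j}(r_t)\le\int\big(r_t-r_t(\mu_j)\big)^2dP_j\le c^2(1+\nu)^2\operatorname{Var}_{P_j}(\psi).\qquad∎$$

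### 4.3. *Leave-One-Out Decompositions*

**Proposition 4.3.** *For every choice of the inputs:*

(1) $A^{\rm tik}_{ij}=R_{ij}/R_{ii}$. *In particular, $[R]\le[A^{\rm tik}]$.*

(2) *There are diagonal matrices $D_k$ with $\sum_{k<t}\|D_k\|\le2\nu$ such that*
$$A^{\rm gd}=r_t(G)+\sum_{k<t}D_k\,p_k(G).$$
*In particular, $[A^{\rm gd}-r_t(G)]\le18\nu[R]$.*

**Proof.** (1) Let $-i$ denote the indices other than $i$. Then $f^{(i)}(x_i)=G_{i,-i}(G_{-i,-i}+\lambda)^{-1}y_{-i}$. Block inversion of $G+\lambda$ gives
$$R_{i,-i}=-R_{ii}\,G_{i,-i}(G_{-i,-i}+\lambda)^{-1}.$$
This proves the formula. The inequality follows from $R_{ii}\le1$.

(2) Let $v_k$ be the iteration that uses all $n$ pairs, each with weight $1/m$:
$$v_0=0,\qquad v_{k+1}=v_k+\frac{\gamma_k}m\sum_j\big(y_j-v_k(x_j)\big)K_{x_j}.$$
Its vector of residuals is $r_k(G)y$. Subtracting the recursion for $f_k^{(i)}$, we get
$$v_{k+1}-f_{k+1}^{(i)}=(1-\gamma_kT_i)\big(v_k-f_k^{(i)}\big)+\frac{\gamma_k}m\big(r_k(G)y\big)_iK_{x_i}.$$
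Hence
$$v_t-f_t^{(i)}=\frac1m\sum_{k<t}\gamma_k\big(r_k(G)y\big)_i\,\pi_{k+1}(T_i)K_{x_i}. \tag{5}$$

Let $\Delta_k$ be the diagonal matrix with entries $\langle K_{x_i},\pi_{k+1}(T_i)K_{x_i}\rangle_K/m$, and let $\Delta_{-1}=0$. Evaluate (5) at $x_i$ and sum by parts:
$$A^{\rm gd}-r_t(G)=\sum_{k<t}\gamma_k\Delta_kr_k(G)=\sum_{k<t}s_k(\Delta_k-\Delta_{k-1})\,p_k(G).$$
Put $D_k=s_k(\Delta_k-\Delta_{k-1})$. Then $\|D_0\|\le\tau\kappa^2/m=\nu$. For $k\ge1$, Lemma 4.1(1) gives
$$0\le s_k(\pi_{k+1}-\pi_k)=\gamma_ks_k\mu\pi_{k+1}\le\gamma_k ,$$
so $\|D_k\|\le\gamma_k\kappa^2/m$. These bounds add up to at most $2\nu$. The last assertion follows from Lemma 4.2. ∎

## 5. Proofs of the Upper Bounds

### 5.1. *The Basic Comparison*

**Proof of the Main Theorem (1).** By Lemma 4.2, Proposition 4.3 and $c\le2$,
$$[A^{\rm gd}]\le\big(c(1+\nu)+18\nu\big)[R]\le(c+20\nu)[A^{\rm tik}].$$
Square, take expectations and apply (3). ∎

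**Proof of Corollary 2.5.** Let $\lambda_0=\kappa^2/m$. For $\lambda\ge\lambda_0$ the claim follows from the Main Theorem, since $c+20\nu\le22$.

For $\lambda<\lambda_0$ it suffices to prove
$$\mathcal R(f_{\mathbf z,\lambda_0})\le\mathcal R(f_{\mathbf z,\lambda})+\lambda_0\|f_\rho\|_K^2 .$$
Given the inputs, the noise contributes $\frac{\sigma^2}m\operatorname{tr}\big(LT_0(T_0+\lambda)^{-2}\big)$ to the Tikhonov risk. This quantity is nonincreasing in $\lambda$. At $\lambda_0$, the remaining contribution is the expectation of
$$\frac1n|A^{\rm tik}u|^2\le\frac4n|Ru|^2=\frac{4m}n\big\|\bar T^{1/2}\psi(\bar T)f_\rho\big\|_K^2\le\lambda_0\|f_\rho\|_K^2 .$$
Here we used (1) with $\nu=1$, and $\mu\psi(\mu)^2\le\lambda_0/4$. ∎

### 5.2. *The Comparison for Small $\lambda$*

We use the following result (Tropp, 2015, Theorem 7.7.1).

**Lemma 5.1.** *Let $Y_i$ be independent centered random symmetric matrices with $\lambda_{\max}(Y_i)\le a$ and $\sum_i\mathbb EY_i^2\preceq W$. For $s\ge\|W\|^{1/2}+a/3$,*
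$$\mathbf{Prob}\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge s\Big\}\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{s^2/2}{\|W\|+as/3}\Big).$$

**Proof of the Main Theorem (2).** Let $T=T_0$. Let $G^\circ$ be $G$ without its row and column $0$, and let $R^\circ=\psi(G^\circ)$. Put $Q=[R^\circ]^2$, where the seminorm is now formed with the indices $1,\dots,m$ only. In Steps 1 and 3, the vector $u$, the measures $P_j$ and identity (4) also refer to these indices.

Let $\Lambda$ be the least number such that $L\preceq\Lambda(T+\lambda)$ on $\mathscr H_K$, and put $b=1+\kappa^2/\lambda$. Then $\Lambda\le b$.

*Step 1: a bound for given inputs.* Write $S^*v=\frac1m\sum_{i=1}^mv_iK_{x_i}$. For every function $\varphi$ and every $v\in\mathbb R^m$,
$$\big\|(T+\lambda)^{-1}\varphi(T)S^*v\big\|_\rho^2\le\frac\Lambda m\big\langle v,\,G^\circ(G^\circ+\lambda)^{-1}\varphi(G^\circ)^2v\big\rangle\le\frac\Lambda m|\varphi(G^\circ)v|^2. \tag{6}$$
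We have $g_t(\mu)=q(\mu)/(\mu+\lambda)$ with $q=1+p_0-r_t$. Lemma 4.1 shows that
$$1\le q\le2,\qquad q-1\le2\psi,\qquad |q'|\le9|\psi'| .$$
The conditional risk of $f_t^{\mathbf z}$ given the inputs is
$$\|g_t(T)S^*u-f_\rho\|_\rho^2+\sum_j\sigma_j^2\|g_t(T)S^*e_j\|_\rho^2 .$$
The conditional risk of $f_{\mathbf z,\lambda}$ is the same expression with $q$ replaced by $1$.

In the first term, write $q=1+(q-1)$. By (6), the part coming from $q-1$ has squared norm at most $4\Lambda|R^\circ u|^2/m$.

In the $j$th term, write $q=\bar q_j+(q-\bar q_j)$ with $\bar q_j=\int q\,dP_j\in[1,2]$. By (6), the part coming from $q-\bar q_j$ has squared norm at most
$$\frac\Lambda m\operatorname{Var}_{P_j}(q)\le\frac{81\Lambda}m\operatorname{Var}_{P_j}(\psi).$$
Adding these bounds and using (4), we obtain
$$\mathcal R(f_t^{\mathbf z})\le8\,\mathcal R(f_{\mathbf z,\lambda})+\frac{162}m\,\mathbb E(\Lambda Q). \tag{7}$$

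*Step 2: the mean of $Q$.* For $i,j\ge1$, block inversion gives $R^\circ_{ij}=R_{ij}-R_{i0}A^{\rm tik}_{0j}$. The right side vanishes for $j=0$. Since $\sum_iR_{i0}^2\le1$, the triangle inequality gives
$$Q^{1/2}\le[R]+\Big((A^{\rm tik}u)_0^2+\sum_{j\ge1}\sigma_j^2(A^{\rm tik}_{0j})^2\Big)^{1/2}\le2[A^{\rm tik}].$$
By (3),
$$\mathbb EQ\le8m\,\mathcal R(f_{\mathbf z,\lambda}). \tag{8}$$

*Step 3: separating $\Lambda$ from $Q$.* We claim that, conditionally on any two of the inputs,
$$\mathbf{Prob}\{\Lambda>4\lambda'/\lambda\}\le b^{-5}. \tag{9}$$
Put $N=\mathcal N_\infty(\lambda')$, $\xi_i=(L+\lambda')^{-1/2}K_{x_i}$ and $M=\mathbb E\,\xi_i\otimes\xi_i=L(L+\lambda')^{-1}$. Then $\|M\|\le\min\{1,N\}$ and $\operatorname{tr}M\le b-1$.

If $N\le1/2$, then $L\preceq\lambda'$, so $\Lambda\le\lambda'/\lambda$ and (9) is trivial. Otherwise $m\ge4$. Let $T'$ be the average of $K_{x_i}\otimes K_{x_i}$ over the other $m'=m-2\ge m/2$ inputs.

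Compress the operators $Y_i=(M-\xi_i\otimes\xi_i)/m'$ to a finite-dimensional subspace. Apply Lemma 5.1 with $a=N/m'$, $s=1/2$ and $W=(N/m')(M'+P)$, where $M'$ is the compression of $M$ and $P$ is a rank-one projection. We have $N/m'\le\|W\|\le2N/m'$ and $\operatorname{tr}W/\|W\|\le b$. The condition on $s$ holds because $m'\ge100N$.

Letting the subspace increase, we find that $L-T'\preceq\frac12(L+\lambda')$ except with probability at most
$$4b\,e^{-m'/(18N)}\le4b(1+b)^{-8}\le b^{-5}.$$
On the good event, $L\preceq2T'+\lambda'\preceq4T+\lambda'$. This proves (9).

Now let
$$U=|u|^2+\tau^2\sum_j\sigma_j^2\sum_{i\ne j}(G^\circ_{ij})^2 .$$
On $[0,\kappa^2]$ we have $b^{-1}\le\psi\le1$ and $\tau b^{-2}\le|\psi'|\le\tau$. By (4), it follows that $b^{-4}U\le Q\le U$.

Each term of $U$ is nonnegative and depends on at most two inputs. So (9) gives $\mathbb E\big(U\mathbf 1_{\Lambda>4\lambda'/\lambda}\big)\le b^{-5}\mathbb EU$, and hence
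$$\mathbb E(\Lambda Q)\le\frac{4\lambda'}\lambda\,\mathbb EQ+b^{-4}\,\mathbb EU\le\frac{5\lambda'}\lambda\,\mathbb EQ .$$
Together with (7) and (8), this proves the first assertion. For the second, take
$$\lambda'=\max\{\lambda,\;300\kappa^2m^{-1}\log(2+\kappa^2/\lambda)\}.\qquad∎$$

### 5.3. *The Sample Error*

**Proof of Theorem 2.6.** We return to the $n$ points of Section 4.2. Put
$$w_i=(f_\rho-f_t)(x_i),\qquad H_{ij}=\frac1m\big(g_t(L)K_{x_j}\big)(x_i).$$
If $\ell^{(i)}$ is $\ell_t^{\mathbf z}$ computed without the $i$th pair, then $f_\rho(x_i)-\ell^{(i)}(x_i)=w_i-\sum_{j\ne i}H_{ij}\varepsilon_j$. Subtracting this from (2) and arguing as for (3), we get
$$n\,\mathbb E\|f_t^{\mathbf z}-\ell_t^{\mathbf z}\|_\rho^2=\mathbb E\Big(|A^{\rm gd}u-w|^2+\sum_j\sigma_j^2\sum_{i\ne j}(A^{\rm gd}_{ij}+H_{ij})^2\Big).$$
By Proposition 4.3(2) and $\nu\le1$, it is enough to prove the following three bounds:
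$$\mathbb E|r_t(G)u-w|^2\le Cn\nu B_\lambda, \tag{10}$$
$$\mathbb E\sum_j\sigma_j^2\sum_{i\ne j}\big(r_t(G)_{ij}+H_{ij}\big)^2\le Cn\nu V_t, \tag{11}$$
$$\mathbb E[R]^2\le Cn(B_\lambda+V_t). \tag{12}$$

*The signal.* For $h\in\mathscr L^2_{\rho_X}$ let $Zh=\frac1m\sum_{i=0}^mh(x_i)K_{x_i}-Lh$. By independence,
$$\mathbb E\|Zh\|_K^2\le\frac{n\kappa^2}{m^2}\|h\|_\rho^2\le\frac{2\kappa^2}m\|h\|_\rho^2 .$$
Let $v_k$ be the $n$-point iteration with outputs $u$. Then $|r_t(G)u-w|^2=m\|\bar T^{1/2}(v_t-f_t)\|_K^2$, and
$$v_{k+1}-f_{k+1}=(1-\gamma_k\bar T)(v_k-f_k)+\gamma_kZr_k(L)f_\rho .$$
This is the remainder recursion of Yao et al. (2007) with the roles of the two operators exchanged. Solving it and summing by parts gives
$$v_t-f_t=\tau\,\pi_1(\bar T)Zp_0(L)f_\rho+\sum_{k=1}^{t-1}\gamma_ks_k\,\bar T\pi_{k+1}(\bar T)\,Zp_k(L)f_\rho .$$
Since $B_\lambda=\|\psi(L)f_\rho\|_\rho^2$, Lemma 4.1(3) gives $\|p_k(L)f_\rho\|_\rho^2\le4B_\lambda$. By Minkowski's inequality and Lemma 4.1(1),
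$$\big(\mathbb E\|\bar T^{1/2}(v_t-f_t)\|_K^2\big)^{1/2}\le\Big(\sqrt\tau+2\sum_k\gamma_ks_k^{-1/2}\Big)\sqrt{\frac{8\kappa^2B_\lambda}m}\le\sqrt{200\,\nu B_\lambda}\,.$$
This proves (10).

Next, $L(f_\rho-f_\lambda)=\lambda f_\lambda$, and therefore
$$(Ru)_i=(f_\rho-f_\lambda)(x_i)-\big((\bar T+\lambda)^{-1}Z(f_\rho-f_\lambda)\big)(x_i).$$
Since $\|\bar T^{1/2}(\bar T+\lambda)^{-1}\|^2\le\tau/4$, we obtain
$$\mathbb E|Ru|^2\le2nB_\lambda+m\nu B_\lambda\le3nB_\lambda. \tag{13}$$

*The noise.* Fix $j$, write $\mathbb E_j$ for expectation given $x_j$, and let $h_j=\|g_t(L)K_{x_j}\|_\rho$. The recursion $g_{k+1}=(1-\gamma_k\mu)g_k+\gamma_k$ gives
$$\big(g_t(T_j)-g_t(L)\big)K_{x_j}=\sum_{k<t}\gamma_k\pi_{k+1}(T_j)(L-T_j)g_k(L)K_{x_j}.$$
The operator $T_j$ is independent of $x_j$ and has mean $L$. For fixed $f\in\mathscr H_K$ we have $\mathbb E\|(L-T_j)f\|_K^2\le\kappa^2\|f\|_\rho^2/m$. Also $0\le g_k\le g_t$. Lemma 4.1(1) now yields
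$$\mathbb E_j\big\|T_j^{1/2}\big(g_t(T_j)-g_t(L)\big)K_{x_j}\big\|_K^2\le4\nu h_j^2. \tag{14}$$
Since $\mathbb E_j\|T_j^{1/2}g_t(L)K_{x_j}\|_K^2=h_j^2$, it follows that
$$\mathbb E_j\big\|T_j^{1/2}g_t(T_j)K_{x_j}\big\|_K^2\le9h_j^2. \tag{15}$$

Apply (5) with the outputs $y=e_j$, leaving out the $j$th pair. Then $f_t^{(j)}=0$, so for $i\ne j$,
$$-r_t(G)_{ij}=\frac1m\big(\varphi(T_j)K_{x_j}\big)(x_i),\qquad\text{where } \varphi=\sum_{k<t}\gamma_k\,r_k(G)_{jj}\,\pi_{k+1}.$$
We have $1\ge r_k(G)_{jj}\ge1-\tau G_{jj}\ge1-\nu$, and thus $|\varphi-g_t|\le\nu g_t$ on $I$. By (14) and (15),
$$\mathbb E_j\sum_{i\ne j}\big(r_t(G)_{ij}+H_{ij}\big)^2=\frac1m\,\mathbb E_j\big\|T_j^{1/2}\big(\varphi(T_j)-g_t(L)\big)K_{x_j}\big\|_K^2\le\frac{(3\nu+2\sqrt\nu)^2h_j^2}m .$$
As $\mathbb E(\sigma_j^2h_j^2)=mV_t$, this proves (11).

Finally, Proposition 4.3(1) gives $R_{ij}=-\frac{R_{jj}}m\big((T_j+\lambda)^{-1}K_{x_j}\big)(x_i)$ for $i\ne j$. Since $1/(\mu+\lambda)\le g_t(\mu)$, inequality (15) gives $\mathbb E_j\sum_{i\ne j}R_{ij}^2\le9h_j^2/m$. Together with (13), this proves (12). ∎

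**Proof of Corollary 2.8.** Here $\nu\le1$, so Theorem 2.6 gives
$$\mathcal R(f_t^{\mathbf z})\le C\big(\|f_t-f_\rho\|_\rho^2+V_t+\nu B_\lambda\big).$$
From $r_t\le e^{-\tau\mu}$ we get $\|f_t-f_\rho\|_\rho^2=O(\tau^{-2r})$. From Lemma 4.1(2) we get $V_t\le4\|\sigma\|_\infty^2\mathcal N(\lambda)/m=O(\tau^\alpha/m)$. Lastly, $\nu B_\lambda=O(\tau^{1-2\min\{r,1\}}/m)=O(\tau^\alpha/m)$. Inserting the value of $\tau$ completes the proof. ∎

**Proof of Corollary 2.9.** Here $t=m$, $\tau=\gamma m$ and $\nu\le1/2$. Since $r_m\le\psi$, Theorem 2.6 gives $\mathcal R(f_m^{\mathbf z})\le C(B_\lambda+V_m)$. It remains to bound $\mathcal R(\bar f)$ from below.

By independence, $\mathbb E\hat f_k=f_k$. Hence $f_\rho-\mathbb E\bar f=\tau^{-1}(1-\gamma L)g_m(L)f_\rho$. By Lemma 4.1(2), its squared norm is at least $B_\lambda/4$.

Next,
$$\mathbb E(\bar f\mid x_j,y_j)-\mathbb E(\bar f\mid x_j)=\frac{\varepsilon_j}m\,g_{m-j+1}(L)K_{x_j}.$$
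These random functions are the projections of $\bar f-\mathbb E\bar f$ onto mutually orthogonal subspaces. The increments of $g_l$ decrease in $l$, so $g_l\ge(l/m)g_m$. Bessel's inequality gives
$$\mathbb E\|\bar f-\mathbb E\bar f\|_\rho^2\ge V_m\sum_{l=1}^m\frac{l^2}{m^3}\ge\frac{V_m}3 .$$
Thus $\mathcal R(\bar f)\ge(B_\lambda+V_m)/4$. ∎

## 6. Where Early Stopping Fails

In the construction below, most inputs have a large feature shared with no other input. That feature absorbs their outputs during training, so predictions at new inputs are decided by a few rare examples. We choose the target so that these predictions are correct when the residue takes its Tikhonov values at two eigenvalues. No gradient descent residue can take both values.

### 6.1. *A Building Block*

Let $\eta=10^{-4}$. Fix $m$, a mass $w\in(0,1]$, and a number $\vartheta$ with $4/(\eta w)\le\vartheta\le\sqrt m$. Put
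$$\lambda=\frac1{m\vartheta},\qquad p=\frac1{\eta\vartheta}\le\frac w4 .$$
For each $a\in\{1,7\}$, take a point $o_a$ and a set $X_a$ of $J$ further points, where $J$ will be large. Let $\mathbf e_1,\mathbf e_7$ and $\mathbf e_x$ ($x\in X_1\cup X_7$) be orthonormal vectors. Define $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where
$$\Phi(o_a)=\sqrt{a\eta/m}\;\mathbf e_a,\qquad \Phi(x)=\Phi(o_a)+\mathbf e_x\quad(x\in X_a).$$
This kernel is strictly positive definite and bounded by $2$.

Give $o_a$ mass $p$, and spread mass $w/2-p$ uniformly over $X_a$. Put
$$f_\rho(o_a)=1,\qquad f_\rho=\beta_a^*:=\frac a{1+a}\quad\text{on }X_a .$$
Let $y-f_\rho(x)$ be an independent uniform sign. The remaining mass $1-w$ may lie anywhere, provided that its features are orthogonal to those of the block and that $K\le2$ and $|y|\le2$ everywhere.

**Proposition 6.1.** *For all sufficiently large $J$, depending only on $m,\vartheta,w$:*

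(1) *the block contributes at most $20p$ to $\mathcal R(f_{\mathbf z,\lambda})$;*

(2) *with probability at least $1/2$, it contributes at least $w/2500$ to $\|f_t^{\mathbf z}-f_\rho\|_\rho^2$, simultaneously for all $t\ge0$ and all step sizes in $(0,1]$.*

**Proof.** Both algorithms act separately on orthogonal groups of features. Fix $a$. A function on $\{o_a\}\cup X_a$ can be written as $f(o_a)=\beta$ and $f(x)=\beta+v_x$. Its squared norm is $m\beta^2/(a\eta)+\sum_xv_x^2$. Both algorithms leave $v_x=0$ at unsampled points.

Let $\Omega$ be the event that no point of $X_1\cup X_7$ is drawn twice. Then $\mathbf{Prob}(\Omega^c)\le m^2/J$. The sampled points of $X_1\cup X_7$ have total mass at most $m/J$.

(1) On $\Omega$, minimize first over the $v_x$. This gives
$$\beta=\frac{m^{-1}\sum_i\zeta_iy_i}{m^{-1}\sum_i\zeta_i+p/a},$$
where $\zeta_i=1$ if $x_i=o_a$, $\zeta_i=1/(1+\vartheta)$ if $x_i\in X_a$, and $\zeta_i=0$ otherwise. In particular $|\beta|\le2$, and
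$$|\beta-\beta_a^*|\le\frac7p\,\Big|\frac1m\sum_i\zeta_i(y_i-\beta_a^*)-\frac{p\beta_a^*}a\Big|.$$
The summands are independent. Their mean is $p(1-\beta_a^*)=p\beta_a^*/a$, and their second moment is at most $2p+\vartheta^{-2}\le3p$. Hence
$$\mathbb E\big((\beta-\beta_a^*)^2\mathbf 1_\Omega\big)\le\frac{147}{mp}\le\frac\vartheta m\le\frac1\vartheta\le p .$$
So on $\Omega$, the unsampled points of $X_1\cup X_7$ contribute at most $p$, and $o_1,o_7$ contribute at most $18p$. We always have $\|f_{\mathbf z,\lambda}\|_\infty^2\le8/\lambda$. Therefore $\Omega^c$ and the sampled points of $X_1\cup X_7$ contribute at most $p$ when $J$ is large.

(2) Let $n_a$ and $n_a'$ be the numbers of examples at $o_a$ and in $X_a$. Let $\bar y_a$ and $\bar y_a'$ be their mean outputs, with empty means set to zero. Since $mp\ge4\eta^{-2}$, Chebyshev's inequality shows that, for large $J$, with probability at least $1/2$ the event $\Omega$ holds and
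$$|n_a-mp|\le0.01\,mp,\qquad |\bar y_a-1|\le0.01\qquad(a=1,7).$$
We work on this event.

Let $\beta_k$ be the value of $\beta$ after $k$ steps, and let $\omega_k$ be the mean of the $v_x$ over the sampled points of $X_a$. Put $\mu_a=a\eta n_a/m^2$. The iteration reads
$$\omega_{k+1}=\omega_k+\frac{\gamma_k}m(\bar y_a'-\beta_k-\omega_k),$$
$$\beta_{k+1}=\beta_k+\gamma_k\mu_a(\bar y_a-\beta_k)+\frac{a\eta n_a'}m(\omega_{k+1}-\omega_k).$$
If $n_a'=0$, the last term is absent. Solving the second recursion gives
$$\beta_t-\big(1-r_t(\mu_a)\big)\bar y_a=\frac{a\eta n_a'}m\sum_{k<t}\pi_{k+1}(\mu_a)(\omega_{k+1}-\omega_k).$$
The numbers $\pi_k(\mu_a)$ increase with $k$ and lie in $[0,1]$. Summation by parts bounds the right side in absolute value by $14\eta\max_{k\le t}|\omega_k|$.

Suppose $|\beta_k|\le3$ for all $k<t$. The first recursion takes convex combinations, so $|\omega_k|\le5$ for $k\le t$. Then $|\beta_t|\le2+70\eta\le3$. By induction these bounds hold for all $t$, and so
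$$\big|\beta_t-\big(1-r_t(\mu_a)\big)\big|\le0.01+70\eta\le0.02 .$$

We have $\mu_7\ge6\mu_1$, so $0\le1-\gamma_k\mu_7\le(1-\gamma_k\mu_1)^6$. Therefore $r_t(\mu_7)\le r_t(\mu_1)^6$. There are two cases.

- If $r_t(\mu_1)\ge0.58$, then for $a=1$ we have $\beta_t\le0.44$, whereas $\beta_1^*=0.5$.
- Otherwise $r_t(\mu_7)\le0.04$. Then for $a=7$ we have $\beta_t\ge0.94$, whereas $\beta_7^*=0.875$.

In either case the error is at least $0.06$ on the unsampled part of one of the sets $X_a$. For $J\ge2m$ that part has mass at least $w/8$. Finally, $0.06^2w/8\ge w/2500$. ∎

### 6.2. *Proof of Theorem 2.3*

(1) Use one block with $w=1$ and $\vartheta=\min\{\nu/2,\sqrt m\}$. Multiply its kernel by $s=m\vartheta\lambda\le\kappa^2/2$, where $\lambda$ is the parameter given in the theorem. The new kernel is bounded by $\kappa^2$.

Tikhonov regularization with parameter $\lambda$ for $sK$ is Tikhonov regularization with parameter $1/(m\vartheta)$ for $K$. Step sizes $\gamma_k\le1/\kappa^2$ for $sK$ become step sizes $s\gamma_k\le1/2$ for $K$. Proposition 6.1 gives both assertions. Since the kernel is strictly positive definite on a finite set, $f_\rho\in\mathscr H_K$.

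(2) We take an orthogonal sum of blocks with parameters $m_k$, $w_k$ and $\vartheta_k=\sqrt{m_k}$, so that $\lambda_k=m_k^{-3/2}$. We set $w_1=1/2$ and require $w_{k+1}\le w_k/2$. Any leftover mass is placed at a point where $K$ and $f_\rho$ vanish and $y$ is a uniform sign. The error on a block depends only on the examples in that block, so the parameters can be chosen inductively.

Suppose the first $k-1$ blocks and $w_k$ are fixed, and let $F$ be the union of these blocks. Except with probability exponentially small in $m$, every point of $F$ has empirical frequency at least half its mass. On that event, the squared error on $F$ is at most twice the empirical squared error on $F$. The latter has conditional mean at most
$$\frac\lambda4\|f_\rho\mathbf 1_F\|_K^2+\frac{|F|}m .$$
Off that event we use $\|f_{\mathbf z,\lambda}\|_\infty^2\le8/\lambda$. So for $\lambda=m^{-3/2}$, the set $F$ contributes $O(1/m)$ to the Tikhonov risk.

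Choose $m_k>m_{k-1}$ so large that this contribution is at most $m_k^{-1/2}$, that $\sqrt{m_k}\ge4/(\eta w_k)$, and that $\delta_{m_k}\le w_k/2500$. Build the $k$th block by Proposition 6.1. Then choose $w_{k+1}\le w_k/2$ so small that
$$2w_{k+1}\big(1+\sqrt{8/\lambda_k}\big)^2\le m_k^{-1/2}.$$
This bounds the contribution of all later blocks at sample size $m_k$.

It follows that $\mathcal R(f_{\mathbf z,\lambda_k})\le(2+20/\eta)\,m_k^{-1/2}$ at $m=m_k$. At the same sample size, $e(\mathbf z)\ge w_k/2500\ge\delta_{m_k}$ with probability at least $1/2$. ∎

## 7. Conclusion and Open Problems

For bounded kernels and square integrable outputs, early stopping is within a constant factor of Tikhonov regularization in expected squared error on every distribution, as long as $\lambda\ge\kappa^2/m$. The limiting constant is the one known from fixed designs, and the order of the threshold cannot be lowered. Three questions remain.

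1. For large $\nu\le\sqrt m$, the upper and lower bounds on the worst-case ratio differ by a factor $\log m$. We do not know whether this factor is needed.
2. Our risk is the distance to $f_\rho$. If $f_\rho$ lies outside the closure of $\mathscr H_K$, both risks contain the same irreducible term. We have not compared them after subtracting that term.
3. The comparisons are in expectation and for deterministic parameters. It is open which of them hold with high probability, or when $\lambda$ is chosen from the training sample.
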